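# Exceptional Points of Random Contractions and Coalescence of Resonances in Chaotic Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resonances of an open chaotic map are eigenvalues of a random contraction. We ask at which transmission coefficients two resonances of a given system can be made to coalesce. For an $N\times N$ map from the circular orthogonal or unitary ensemble, with $M<N$ channels sharing one complex reflection amplitude, there are almost surely exactly $M(N-M)$ such exceptional points with transmission $0<T<1$. We derive exact expressions for their mean density. For fixed $M$ and $N\to\infty$ we prove that the distribution of their transmission coefficients converges in probability to an explicit law. With time-reversal invariance this law does not depend on $M$. Without it the law depends on $M$, and it approaches the time-reversal invariant one as $M$ grows. We also find the limiting mean density for unequal channels. The equal-channel laws are shown to hold for GOE and GUE Hamiltonians with continuous time as well.

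---

In the input-output description of a linear system with discrete time, an inner state left without input evolves as $\Psi(n+1)=A\Psi(n)$. If the system is conservative, the operator $A$ is a contraction, and its eigenvalues are the resonances of the scattering matrix [1]. With $N$ inner states and $M$ channels one can write

$$A=u\,\mathcal K,\qquad \mathcal K=K\oplus 1_{N-M}. \tag{1}$$

Here $u$ is the evolution operator of the closed system, and the $M\times M$ matrix $K$ describes reflection at the contacts. The eigenvalues $T_1,\dots,T_M$ of $1-K^\dagger K$ are the transmission coefficients. Chaotic dynamics is modelled by drawing $u$ from the circular unitary ensemble (CUE, $\beta=2$). In the presence of time-reversal invariance one uses the circular orthogonal ensemble (COE, $\beta=1$) and a symmetric $K$.

For fixed $K$ much is known. Fyodorov and Sommers [1] found the joint density and all correlation functions of the resonances for $\beta=2$, extending the results for ideal coupling [2]. They showed that for $N\gg M$ these coincide with the correlations found earlier for continuous time [3]. The joint density for one channel is known for every $\beta$ [4], and the general relation between singular values and eigenvalues for $\beta=2$ was worked out in [5]. A recent review is [6].

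The phases of $K$ drop out of all these results, since they can be absorbed into $u$. For an individual system, however, they matter. Let all channels carry the same barrier,

$$K=w\,1_M,\qquad w=\sqrt{1-T}\,e^{i\alpha}. \tag{2}$$

The two real parameters $T$ and $\alpha$ are just enough to make two resonances coalesce. A pair $(z,w)$ such that $z$ is a multiple eigenvalue of $A(w)$ is called an exceptional point (EP) [7].

Exceptional points are known to underlie resonance trapping [8], and their number and numerical distribution for effective Hamiltonians were discussed in [9]. The analytical random matrix theory of EPs goes back to [10] and was developed for pencils of matrices in [11]. It deals with perturbations of full rank. We are not aware of an analytical distribution of resonance EPs for a finite number of channels, the regime in which the correlations of [1,3] differ from those of both Dyson and Ginibre.

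The purpose of this paper is to find that distribution. Besides (2) we allow *admissible families* $K(w)$. These are holomorphic in a plane domain $\Omega$, invertible, of norm less than one, and symmetric if $\beta=1$. We prove four statements for $\beta=1,2$.

**(i)** *For the family (2) with $1\le M<N$ there are almost surely exactly $M(N-M)$ EPs with $0<|w|<1$. They occur at distinct values of $w$, and each is a Jordan block of size two.*

**(ii)** *For an admissible family, fixed $M$ and $N\to\infty$, the mean density of EPs in $\Omega$, divided by $N$, converges in the sense of distributions to $\frac1{2\pi}\nabla_w^2\Phi_\beta(T_1,\dots,T_M)$. The potentials $\Phi_\beta$ are given in Eqs. (12) and (15).*

**(iii)** *For the family (2), fixed $M$ and $N\to\infty$, the fraction of EPs with transmission larger than $T\in(0,1)$ converges in probability. For $\beta=1$ the limit is*

$$F_1(T)=\frac{2(1-T)}{T^2}\left[\ln\frac1{1-T}-T\right]. \tag{3}$$

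*For $\beta=2$ it is*

$$F_{2,M}(T)=1-gI(1/g)+\frac{g^2-1}{M}\left[f(0)-f(1/g)+(M+1)\int_0^{1/g}\frac{I(\nu)\,d\nu}{1-\nu^2}\right], \tag{4}$$

*where*

$$g=\frac2T-1,\qquad f(\nu)=\frac{\Gamma(M+\frac12)}{\sqrt\pi\,\Gamma(M)}(1-\nu^2)^{M-1},\qquad I(\nu)=\int_{-\nu}^{\nu}f .$$

**(iv)** *The laws (3) and (4) also hold for GOE and GUE Hamiltonians with a fixed number of equivalent channels. The transmission coefficient is then evaluated at the energy of the EP, as in Eq. (21).*

We first treat finite $N$, then take the limit of the mean density, and finally prove self-averaging and universality. Brackets $\langle\cdot\rangle$ denote averages, and $\top$ denotes transposition.

Let $p(z,w)=\det(z-A(w))$ and let $D(w)=\prod_{i<j}(z_i-z_j)^2$ be its discriminant. We begin by showing that, for an admissible family, the zeros of $D$ are almost surely simple and correspond to single Jordan blocks of size two.

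Let $\mathcal G$ be the manifold of invertible complex matrices, symmetric if $\beta=1$. Call a subset of $\mathcal G$ thin if it lies in countably many complex submanifolds of positive codimension. The circular ensemble is a real form of $\mathcal G$, so thin sets have probability zero. For fixed $w$, the matrix $A$ is similar to a matrix $X$ which runs over $\mathcal G$ together with $u$. For $\beta=1$ take $X=LuL^\top$, where $\mathcal K=L^\top L$.

Matrices $X$ with an eigenspace of dimension at least two have codimension at least two. At any other $X$ the powers $1,X,\dots,X^{N-1}$ are linearly independent, so the map from $X$ to its characteristic polynomial is a submersion. Hence, outside a set of codimension two in $\mathcal G\times\Omega$, the condition $D=0$ means that $A$ has exactly one double eigenvalue, with a Jordan block, and the gradient of $D$ in $u$ does not vanish. The excluded set has a thin projection on $\mathcal G$. On the rest of the hypersurface $D=0$, a multiple zero in $w$ is a critical point of this projection. The critical values also form a thin set, which proves the claim.

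Now take the family (2) and split $u$ into blocks of sizes $M$ and $N-M$. As $w\to0$, $N-M$ eigenvalues of $A$ tend to those of $u_{22}$. The other $M$ are asymptotic to $w$ times the eigenvalues of $u_{11}-u_{12}u_{22}^{-1}u_{21}$. Both matrices almost surely have distinct non-zero eigenvalues, since this is true for a generic diagonal $u$. Therefore $D$ vanishes at the origin to order $M(M-1)$.

The identity $A(1/\bar w)=(A(w)^\dagger)^{-1}$ shows that at infinity $M$ eigenvalues grow linearly with distinct slopes, while the others have distinct finite limits. Thus

$$\deg D=M(M-1)+2M(N-M).$$

By the same identity the non-zero roots are symmetric under $w\to1/\bar w$. Almost surely none lies on the unit circle, because degenerate matrices have real codimension $\beta+1\ge2$ in the circular ensemble. This proves (i).

We turn to the mean density $n_N(w)$ of EPs, starting with $\beta=2$. By the Poincaré–Lelong formula,

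$$n_N(w)=\frac1{2\pi}\nabla_w^2\,\mathcal E_N,\qquad \mathcal E_N=\big\langle\ln|\Delta(z)|^2\big\rangle , \tag{5}$$

where $\Delta$ is the Vandermonde determinant. The quantity $\mathcal E_N$ involves the resonances at a single coupling, and it depends only on the spectrum of $G=\mathcal K^\dagger\mathcal K$.

Let $V$ be Haar unitary and let $d_l$ be the leading $l\times l$ minor of $V^\dagger GV$, with $d_0=1$. Define random variables $X_0,\dots,X_{N-1}$ by $e^{X_{N-l}}=d_l/d_{l-1}$. The measure $d\sigma(x)=e^{-\sum_k kx_k}\,\mathrm{Prob}(X\in dx)$ is symmetric under permutations, and the resonances $z_k=e^{x_k/2+i\phi_k}$ have the law

$$\frac1{N!}\,|\Delta(z)|^2\,d\sigma(x)\prod_k\frac{d\phi_k}{2\pi}. \tag{6}$$

This is the representation by minors found in [1]; see also [5]. To verify it, suppose first that $A$ has a smooth bi-unitarily invariant density $\mathcal P$. The Schur decomposition gives the symmetric eigenvalue density $|\Delta|^2\int\mathcal P(Z+R)\,dR$, up to a constant, with $R$ strictly triangular. The QR decomposition gives the same integral, multiplied by $\prod_k|z_k|^{2k}$, for the diagonal of the triangular factor. The squared moduli of that diagonal are the ratios $d_l/d_{l-1}$. Letting $\mathcal P$ concentrate on the given singular values yields (6).

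When a symmetric function is averaged, $|\Delta|^2/N!$ may be replaced by $\overline{\Delta(z)}\prod_kz_k^k$. Following Kostlan [12], integrate over all phases except $\phi_k$ and $\phi_l$, where $k<l$. What remains of this factor is

$$\Big[1-(\bar z_k/\bar z_l)^{l-k}\Big]\prod_j|z_j|^{2j}.$$

The product turns $\sigma$ into the law of $X$. We now use the expansion

$$\ln|z_k-z_l|^2=\max(x_k,x_l)-\sum_{n\ne0}\frac1{|n|}\,e^{-|n||x_k-x_l|/2+in(\phi_k-\phi_l)}$$

and obtain, for every $N$,

$$\mathcal E_N=\sum_{k<l}\left\langle\max(X_k,X_l)+\frac{e^{-(l-k)(X_l-X_k)_+}}{l-k}\right\rangle ,\qquad x_+=\max(x,0). \tag{7}$$

For $\beta=1$ we proceed differently, and the joint density of resonances is not needed. Put $B=\mathcal K^{-1}$ and $B'=dB/dw$. A resonance is a value $z$ for which the symmetric matrix $u-zB$ has a null vector $v$. When the kernel is one-dimensional, the adjugate is proportional to $vv^\top$. Hence the EPs are almost surely in bijection with the solutions $(w,z,v)$, $v\in\mathbb{CP}^{N-1}$, of

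$$\psi\equiv(u-zB)v=0,\qquad q\equiv v^\top Bv=0. \tag{8}$$

At a solution take $|v|=1$, so that $|z|=1/|Bv|$. Choose an orthonormal basis with $e_1=v$ and $e_2=\overline{Bv}/|Bv|$. Let $u_\perp$ and $B_\perp$ be the matrices $e_j^\top ue_k$ and $e_j^\top Be_k$ with $j,k\ge3$. By symmetry and unitarity, the bilinear form $u$ in this basis is the direct sum of an off-diagonal $2\times2$ block and $u_\perp$.

A variation of $u$ then moves $uv$ in any direction tangent to the unit sphere, a variation of $|z|$ moves $\psi$ radially, and a variation of $v$ along $e_2$ moves $q$. So $(\psi,q)$ is a submersion at its zeros. By Sard's theorem the solutions are almost surely non-degenerate. By the coarea formula they can be counted by integrating $|J|^2\delta(\psi)\delta(q)$ over $u,w,z,v$ in any order, where $J$ is the complex Jacobian of (8). This is the Kac–Rice method in the form used in [13].

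With $dv=\sum_{k\ge2}e_k\,dv_k$ and $\psi_j=e_j^\top\psi$, we have

$$d\psi_1=-z\,(v^\top B'v)\,dw,\qquad dq=2|Bv|\,dv_2+\dots,$$

$$(d\psi_j)_{j\ge3}=(u_\perp-zB_\perp)(dv_k)_{k\ge3}+\dots,\qquad d\psi_2=-|Bv|\,dz+\dots$$

In each expression the dots involve only differentials displayed before it. Therefore

$$|J|^2=4|Bv|^2\,|v^\top B'v|^2\,|\det(u_\perp-zB_\perp)|^2 .$$

A diagonal entry of an $n\times n$ COE matrix is distributed as $a^\top a$, with $a$ a uniform unit vector in $\mathbb C^n$. Its density at a point $s$ of the unit disc is

$$\frac{n-1}{2\pi}\,(1-|s|^2)^{(n-3)/2}. \tag{9}$$

The law of $uv$ is determined by that of its component $v^\top uv$. Comparing (9) at $s=0$ with the value $(N-1)/\pi$ for a uniform unit vector, we see that at $v^\top uv=0$ the density of $uv$ is half the uniform one. Averaging $\delta(\psi)$ thus gives $\frac{(N-1)!}{2\pi^N}\delta(|z|^2|Bv|^2-1)$. Conditionally on $\psi=0$, the matrix $u_\perp$ is a COE matrix, by invariance under $U(N-2)$.

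For an $n\times n$ COE matrix $u$ and a symmetric matrix $C$,

$$\big\langle|\det(u-C)|^2\big\rangle=(n+2)(n+3)\int_0^1dt\;t(1-t)\det(1-t+t\,C^\dagger C). \tag{10}$$

Indeed, a unitary congruence makes $C$ diagonal. Distinct principal minors of $u$ are orthogonal. The sum of those of order $k$ has mean square $1+k(n-k)/(n+1)$ [14], so each has mean square $(k+1)!\,(n+1-k)!/(n+1)!$. Euler's beta integral then gives (10).

The integral over $z$ contributes $\pi/|Bv|^2$, and the volume of $\mathbb{CP}^{N-1}$ is $\pi^{N-1}/(N-1)!$. Collecting the factors,

$$n_N(w)=2N(N+1)\int_0^1dt\;t(1-t)\left\langle\delta^{(2)}(v^\top Bv)\,|v^\top B'v|^2\det\!\Big(1-t+t\,\frac{B_\perp^\dagger B_\perp}{|Bv|^2}\Big)\right\rangle_v, \tag{11}$$

with $v$ uniform on the unit sphere. Any function of the scaled width $y=-N\ln|z|^2=N\ln|Bv|^2$ may be inserted under the average.

The case $N=2$, $M=1$ provides a check. The probability that the EP has $|w|<r$ comes out as $4r/(1+r)^2$ from (7) and as $2r/(1+r)$ from (11). Both agree with the direct solution $|u_{11}|=2\sqrt{|w|}/(1+|w|)$.

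We now let $N\to\infty$ at fixed $M$, again beginning with $\beta=2$. Let $\mathsf T=\mathrm{diag}(T_1,\dots,T_M)$ and take $G$ diagonal. Let $a_i$ consist of the first $M$ entries of the $i$-th column of $V$. As in [1], $d_l=\det(1-\mathsf TQ_l)$ with $Q_l=\sum_{i\le l}a_ia_i^\dagger$, so that

$$d_l/d_{l-1}=1-a_l^\dagger(\mathsf T^{-1}-Q_{l-1})^{-1}a_l .$$

This ratio is at least $1-\max T_c$, and $0\le Q_{l-1}\le1$. Hence $0\le-NX_{N-l}\le CN|a_l|^2$, locally uniformly in $w$, and the upper bound has a bounded second moment.

If $k=N-l$ and $k/N\to s$, then $Q_{l-1}\to(1-s)1_M$ in probability. Any two of the vectors $\sqrt N a_l$ become independent standard Gaussian vectors. Thus any two of the variables $-NX_k$ become independent, with limits of the form

$$Y_s=\sum_{c=1}^M\frac{\varepsilon_c}{b_c+s},\qquad b_c=\frac1{T_c}-1,$$

where the $\varepsilon_c$ are independent standard exponential variables.

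The density of $Y_s$ is proportional to $e^{-sy}$ times a function independent of $s$. Exchanging the integration variables therefore gives, for independent $Y_s,Y_t$ and $s<t$,

$$\big\langle1-e^{-(t-s)(Y_s-Y_t)_+}\big\rangle=\langle\operatorname{sgn}(Y_s-Y_t)\rangle .$$

Subtract the constant $1/(l-k)$ from each term of (7). The expression under the average is then bounded in modulus by $|X_k|$. After division by $N$, the sum converges locally boundedly to

$$\Phi_2=-\iint_{0<s<t<1}ds\,dt\left\langle\min(Y_s,Y_t)+\frac{\operatorname{sgn}(Y_s-Y_t)}{t-s}\right\rangle . \tag{12}$$

Together with (5) this proves (ii) for $\beta=2$.

For equal channels put $b_c=b$ and $\nu=(t-s)/(2b+s+t)$. The two independent gamma variables in $Y_s$ and $Y_t$ can be written as $S(1\pm\eta)/2$. Here $\langle S\rangle=2M$, and $\eta$ is independent of $S$ with density $f$ on $[-1,1]$. The integrand of (12) becomes $\varphi(\nu)/(2b+s+t)$, where

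$$\varphi(\nu)=\frac{2M\kappa(\nu)}{1-\nu^2}+\frac{I(\nu)}\nu,\qquad \kappa(\nu)=1-\langle|\eta+\nu|\rangle=1-\nu I(\nu)-\frac{(1-\nu^2)f(\nu)}M .$$

In the variables $b+s$ and $b+t$ only the limits of integration depend on $b$. Differentiating them gives

$$\frac{d\Phi_2}{db}=\int_0^{1/g}\varphi(\nu)\Big(\frac1{1-\nu}-\frac1{1+\nu}\Big)d\nu .$$

For $r=|w|$ we have $r\,db/dr=(g^2-1)/2$. Using $\kappa'=-I$, we find

$$r\frac{d\Phi_2}{dr}=(g^2-1)\int_0^{1/g}\left[M\frac{d}{d\nu}\frac{\kappa}{1-\nu^2}+\frac{(M+1)I}{1-\nu^2}\right]d\nu=MF_{2,M}(T). \tag{13}$$

For $\beta=1$ write $v=(\xi/\sqrt N,\sqrt{1-|\xi|^2/N}\,a)$ in (11), with $\xi\in\mathbb C^M$ and $a$ a uniform unit vector in $\mathbb C^{N-M}$. The density of $\xi$ tends to $\pi^{-M}e^{-|\xi|^2}$. By (9), the average of the delta function over $a$ is asymptotic to $N/2\pi$. The product of these two factors is at most $CNe^{-|\xi|^2/2}$ for large $N$. With $B_0=K^{-1}$,

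$$v^\top B'v=\frac1N\,\xi^\top B_0'\xi,\qquad y\to\xi^\dagger(B_0^\dagger B_0-1)\xi .$$

The determinant in (11) is at most $|\det K|^{-2}$. To find its limit, consider the matrix $(e_j^\top Be_k)_{j,k\geq 1}$, which has the same singular values as $B$. Its first row is $(0,|Bv|,0,\dots,0)$, and its second row has squared norm $|Be_2|^2=1+O(1/N)$. It therefore differs from $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\oplus B_\perp$ by a matrix of rank at most four and norm $O(N^{-1/2})$, uniformly in $a$. So $B_\perp$ may be replaced by $B$, and the determinant tends to

$$e^{-ty}/\det\Sigma_t,\qquad \Sigma_t=(1-t+tB_0^\dagger B_0)^{-1}.$$

This factor changes the standard Gaussian law of $\xi$ into the normalized complex Gaussian law with covariance $\Sigma_t$. By dominated convergence,

$$\frac{n_N(w)}N\to\frac1\pi\int_0^1dt\;t(1-t)\big\langle|\xi^\top B_0'\xi|^2\big\rangle_{\Sigma_t}=\frac2\pi\int_0^1dt\;t(1-t)\operatorname{Tr}\big(B_0'\Sigma_tB_0'^\dagger\Sigma_t^\top\big), \tag{14}$$

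locally boundedly in $w$. Since $\Sigma_t^\top=(1-t+tB_0B_0^\dagger)^{-1}$, the last integrand equals $-\partial_w\partial_{\bar w}\ln\det\Sigma_t$. Dropping the harmonic term $\ln|\det K|^2$, we arrive at (ii) with

$$\Phi_1=\sum_{c=1}^M\int_0^1ds\,\ln(1-sT_c). \tag{15}$$

Thus with time-reversal invariance the channels contribute additively. For equal channels $r\,d\Phi_1/dr=MF_1(T)$.

The same calculation gives the widths of the coalescing resonances. For equal channels the weight $|\xi^\top\xi|^2$ makes $(b+t)y$ a gamma variable of shape $M+2$. The limiting joint density of transmission and width for $\beta=1$ is therefore

$$\mathcal P_1(T,y)=\frac{2\,y^{M+1}}{(M+1)!\,T^2}\int_0^1dt\;t(1-t)\,(b+t)^Me^{-(b+t)y},\qquad b=\frac1T-1. \tag{16}$$

In both symmetry classes, the limiting mass of an annulus is the increment of $r\,d\Phi_\beta/dr$. Both (3) and (4) tend to $0$ as $T\to1$ and to $1$ as $T\to0$. The limiting densities thus account for all $M(N-M)$ points in (i), and no mass escapes to $w=0$ or to $|w|=1$. This establishes (iii) for the mean fraction.

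It remains to pass from the mean to an individual system. We use the local limit of the reaction matrix, whose scalar version was studied in [15].

Let $\{x_j\}$ be the bulk limit of the circular ensemble, with density $1/2\pi$. We need the following standard facts [16]. This process is stationary and mixing, and it is also the bulk limit of the corresponding Gaussian ensemble. Its form factor is bounded, so $\operatorname{Var}\sum_jh(x_j)\le C\int|h|^2$. The same bound holds for the rescaled circular ensemble, uniformly in $N$.

Attach to the levels independent standard Gaussian $M$-vectors $\xi_j$, real for $\beta=1$ and complex for $\beta=2$. Put

$$\mathcal R(\zeta)=\lim_{L\to\infty}\sum_{|x_j|<L}\frac{2\,\xi_j\xi_j^\dagger}{x_j-\zeta},\qquad P(\lambda,\zeta)=\det(\lambda-\mathcal R(\zeta)). \tag{17}$$

By the variance bound, the tails tend to zero in mean square, locally uniformly in $\zeta$. The function $\mathcal R$ is stationary and ergodic under real shifts. Define the *limiting EPs* as the solutions of $P=\partial_\zeta P=0$ with $\operatorname{Im}\zeta>0$, counted with multiplicity. Assign to each the values $y=2\operatorname{Im}\zeta$ and $w=(\lambda-i)/(\lambda+i)$.

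We claim that the limiting EPs have intensity exactly $M/2\pi$ along the real direction. Their $\zeta$-coordinates are the zeros of the resultant

$$\Lambda(\zeta)=\prod_{c}\partial_\zeta P(\lambda_c,\zeta)=\pm\prod_c\lambda_c'\prod_{c<d}(\lambda_c-\lambda_d)^2, \tag{18}$$

where $\lambda_c(\zeta)$ are the eigenvalues of $\mathcal R$. The function $\Lambda$ is a homogeneous polynomial of degree $M^2$ in the entries of $\mathcal R$ and $\mathcal R'$, and it is real on the real axis.

First we examine $\Lambda$ on that axis. There $\mathcal R'$ is positive definite, so $\lambda_c'>0$. Fix the levels and all but $M$ of the vectors $\xi_j$. Wherever the remaining vectors are linearly independent, the map from them to $\mathcal R(x)$ is a submersion into the Hermitian matrices (real symmetric for $\beta=1$). Degenerate matrices have codimension at least two, so almost surely there is no degeneracy at any real $x$. Hence $\Lambda$ has no real zeros.

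At $x_j$ one eigenvalue has a simple pole. The others are analytic, with positive derivatives. Their values at $x_j$ are the eigenvalues of the regular part of $\mathcal R$ compressed to $\xi_j^\perp$, and these are distinct by the same argument. By (18), the pole of $\Lambda$ at $x_j$ has order $2+2(M-1)=2M$.

Next we show that for real $\tau\ne0$

$$\big\langle\big|\ln|\Lambda(i\tau)|\big|\big\rangle\le C\big(1+\big|\ln|\tau|\big|\big). \tag{19}$$

The positive part of the logarithm is controlled by $\langle\|\mathcal R(i\tau)\|^2\rangle\le C(1+|\tau|^{-1})$ and $\langle\|\mathcal R'(i\tau)\|^2\rangle\le C|\tau|^{-3}$.

For the negative part, let $x_1,\dots,x_M$ be the levels nearest to the origin, and regard $\Lambda(i\tau)$ as a polynomial in $\xi_1,\dots,\xi_M$. Set $\xi_j$ equal to a real multiple $t_j$ of the $j$-th coordinate vector. The top-degree monomial $\prod_jt_j^{4j-2}$ in (18) then has a coefficient of modulus $c\prod_j|x_j-i\tau|^{-2j}$. For a polynomial of bounded degree in a bounded number of Gaussian variables, the mean logarithm of its modulus is at least the logarithm of the modulus of any coefficient, minus a constant. This follows by factorizing in one variable at a time. Finally, $\langle\ln(1+|x_j|)\rangle<\infty$ by the variance bound, and (19) follows.

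The function $\ell(\tau)=\langle\ln|\Lambda(x+i\tau)|\rangle$ is even in $\tau$ and independent of $x$. By the Poincaré–Lelong formula, $\ell''/2\pi$ is the intensity of zeros minus that of poles. So $\ell$ is convex for $\tau>0$, and $\ell'(0+)=-M$. The bound (19) forces $\ell'(\infty)=0$. The zeros in the upper half-plane therefore have total intensity $M/2\pi$, as claimed. We write the intensity of the limiting EPs as $\frac M{2\pi}\,dx\,d\mu(w,y)$, where $\mu$ is a probability measure.

To connect this with the family (2), fix an angle $\theta$ and put $z=e^{i\theta+i\zeta/N}$. Write the eigenvalues of $u$ as $e^{i\theta+ix_j/N}$ with $|x_j|\le\pi N$. Let $v_j$ consist of the first $M$ components of the corresponding eigenvectors. The determinant formula for a perturbation of rank $M$ gives

$$p(z,w)=\det(z-u)\Big(\frac{1-w}{2i}\Big)^M\det\big(\lambda-\mathcal R_N(\zeta)\big),\qquad \mathcal R_N=\sum_j\cot\frac{x_j-\zeta}{2N}\;v_jv_j^\dagger , \tag{20}$$

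with $\lambda=i(1+w)/(1-w)$.

The vectors $v_j$ are independent of the levels and can be realized as $(\sum_k\xi_k\xi_k^\dagger)^{-1/2}\xi_j$. Here $N^{-1}\sum_k\xi_k\xi_k^\dagger\to1$. With $v_j$ replaced by $\xi_j/\sqrt N$, the terms with $|x_j|\geq L$ have mean and variance $O(1/L)$ for bounded $\zeta$. Hence $\mathcal R_N\to\mathcal R$ in law, locally uniformly in the upper half-plane. Isolated zeros of a holomorphic map persist with their multiplicities, so the rescaled EPs converge in law to the limiting ones.

Take continuous functions $h(w,y)\ge0$ and $\chi(x)\ge0$ of compact support in $\{|w|<1,\ y>0\}$ and $\mathbb R$, with $\int\chi=1$. Let $Z_N(\theta)=\sum_{\rm EP}\chi(\operatorname{Re}\zeta)\,h(w,y)$, and let $Z$ be the same sum for the limiting process. Then

$$\int_0^{2\pi}Z_N(\theta)\,d\theta=\frac1N\sum_{\rm EP}h,\qquad\langle Z\rangle=\frac M{2\pi}\int h\,d\mu .$$

Fix a cutoff $c$ and average $\min(Z_N,c)$ over an arc of length $L/N$. Let $N\to\infty$ and then $L\to\infty$. By local convergence and the ergodic theorem, this average tends in mean to $\langle\min(Z,c)\rangle$. Integrating over the position of the arc and letting $c\to\infty$, we find that for any $\epsilon>0$

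$$\frac1{MN}\sum_{\rm EP}h\ \ge\ \int h\,d\mu-\epsilon$$

with probability tending to one.

By approximation from below, this extends to all bounded continuous $h\ge0$. There are at most $MN$ EPs, so applying it to $\sup h-h$ gives the opposite inequality. The empirical distribution of $(w,y)$ therefore converges in probability to $\mu$. The means computed above identify the distribution of $T$ under $\mu$ as (3) or (4), and for $\beta=1$ they identify the joint density as (16). This proves (iii).

For one channel the result has a direct meaning in terms of trapping. The equation $p(z,w)=0$ then defines $w(z)$ as a Blaschke product of degree $N$, whose critical points are the EPs. Each component of $\{|w(z)|<r\}$ is simply connected. If the map has degree $d$ on a component, that component contains $d-1$ critical points. The $d$ resonances on its boundary are permuted cyclically when $\alpha$ advances by $2\pi$. Consequently one turn of the reflection phase at transmission $T$ splits the resonances into $N[1-F(T)]+o(N)$ cycles, in probability. Here $F$ is (3) for $\beta=1$, while for $\beta=2$ Eq. (4) reduces to

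$$F_{2,1}=(g^2-1)\ln\frac{g^2}{g^2-1}.$$

The two symmetry classes differ most at weak coupling. As $T\to0$ one has $1-F_1\sim T/3$, whereas $1-F_{2,M}=O(T^2)$. The difference disappears for many channels. As $M\to\infty$ we have $I(\nu)\to1$ for $\nu>0$ and $f(0)/M\to0$, so that

$$F_{2,M}\to1-g+(g^2-1)\operatorname{artanh}(1/g)=F_1 .$$

Finally, consider continuous time. Let $H$ be a GOE or GUE matrix with limiting density $\rho(E)=\sqrt{4-E^2}/2\pi$, and let $\Pi$ project onto the first $M$ coordinates. The effective Hamiltonian is $H+\gamma\Pi$ with $\operatorname{Im}\gamma<0$. To an EP $(z,\gamma)$ with $E=\operatorname{Re}z\in(-2,2)$ assign

$$w=\frac{1+\gamma\,\overline{m(E)}}{1+\gamma\,m(E)},\qquad y=-4\pi N\rho(E)\operatorname{Im}z,\qquad m(E)=-\frac E2+i\pi\rho(E). \tag{21}$$

Then $T=1-|w|^2$ is the usual transmission coefficient at energy $E$. We show that the counting measure of $(E,w,y)$, with multiplicities and divided by $MN$, converges in probability to $\rho(E)\,dE\,d\mu(w,y)$.

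For large $\gamma$ there are $M$ eigenvalues $\gamma+O(1)$ and $N-M$ bounded ones. The discriminant is thus a real polynomial in $\gamma$ of degree at most $2M(N-M)$, and it almost surely does not vanish at $\gamma=0$. So the half-plane contains at most $M(N-M)$ EPs.

Fix $E\in(-2,2)$. Put $\zeta=2\pi N\rho(E)(E-z)$ and rescale the levels of $H$ to $x_j$ in the same way. The resonances solve $\det(\lambda-\mathcal R_N(\zeta))=0$, where now

$$\lambda=\frac{1/\gamma+\operatorname{Re}m}{\pi\rho},\qquad\mathcal R_N(\zeta)=\frac{\operatorname{Re}m}{\pi\rho}+\sum_j\frac{2N\,v_jv_j^\dagger}{x_j-\zeta}.$$

The ratio $(\lambda-i)/(\lambda+i)$ is the $w$ of (21).

Let $r_N(\zeta)$ be the scalar function obtained from $\mathcal R_N$ by replacing $Nv_jv_j^\dagger$ with $1$. For the Gaussian ensembles, the normalized trace of the resolvent at $E+i\eta$, with $0<\eta\le\eta_0$, differs from its semicircle value by at most $C/N\eta$ in root mean square [17, Theorem 1.1 and Remark 1.3]. Hence

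$$\limsup_{N\to\infty}\big\langle|r_N(i\tau)-i|^2\big\rangle\le C/\tau^2 .$$

In particular $\sum_{|x_j|\ge L}x_j^{-2}\le\operatorname{Im}r_N(iL)/L=O(1/L)$ in mean. The difference $r_N(\zeta)-\sum_{|x_j|<L}2/(x_j-\zeta)$ therefore varies by $O(L^{-1/2})$ over the disc $|\zeta|\le\sqrt L$. At $\zeta=i\sqrt L$ both of its terms tend to $i$ in probability as $N\to\infty$ and then $L\to\infty$. So this difference is negligible. Restoring the Gaussian vectors in the terms with $|x_j|\ge L$ adds a conditional variance $O(1/L)$. Thus $\mathcal R_N$ again converges in law to the function (17).

The averaging argument now applies with $d\theta$ replaced by $2\pi\rho(E)\,dE$ and with an additional non-negative test function of $E$, compactly supported in $(-2,2)$. Indeed, $\rho$ and $m$ change only by $O(1/N)$ across an averaging window. It gives the lower bound by $\rho(E)\,dE\,d\mu$, and the bound $M(N-M)$ on the total number turns this into convergence. This proves (iv): for fixed $M$, the exceptional points of open maps and of open Hamiltonian systems obey the same limiting laws.

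---

[1] Y. V. Fyodorov and H.-J. Sommers, *JETP Lett.* **72** (2000), 422; arXiv:nlin/0005061.

[2] K. Życzkowski and H.-J. Sommers, *J. Phys. A* **33** (2000), 2045.

[3] Y. V. Fyodorov and B. A. Khoruzhenko, *Phys. Rev. Lett.* **83** (1999), 65.

[4] R. Killip and R. Kozhan, *Commun. Math. Phys.* **349** (2017), 991.

[5] M. Kieburg and H. Kösters, *Random Matrices Theory Appl.* **5** (2016), 1650015; arXiv:1601.02586.

[6] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[7] T. Kato, *Perturbation Theory for Linear Operators* (Springer, Berlin, 1966).

[8] W. D. Heiss, M. Müller and I. Rotter, *Phys. Rev. E* **58** (1998), 2894.

[9] P. Stránský and P. Cejnar, *Phys. Rev. E* **100** (2019), 042119.

[10] M. R. Zirnbauer, J. J. M. Verbaarschot and H. A. Weidenmüller, *Nucl. Phys. A* **411** (1983), 161.

[11] B. Shapiro and K. Zarembo, *J. Phys. A* **50** (2017), 045201; T. Grøsfjeld, B. Shapiro and K. Zarembo, arXiv:1806.08732; B. Shapiro, arXiv:2604.25785.

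[12] E. Kostlan, *Linear Algebra Appl.* **162–164** (1992), 385.

[13] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation* (Springer, New York, 1998), Ch. 13.

[14] F. Haake, M. Kuś, H.-J. Sommers, H. Schomerus and K. Życzkowski, *J. Phys. A* **29** (1996), 3641.

[15] M. Aizenman and S. Warzel, *Probab. Theory Relat. Fields* **163** (2015), 61.

[16] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, Amsterdam, 2004).

[17] P. Bourgade, K. Mody and M. Pain, *Commun. Math. Phys.* **390** (2022), 1017; arXiv:2103.06841.
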